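\documentclass[]{article}

\title{Almost-Truthful Bilateral Trade\\ with Fixed Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\maketitle

\begin{abstract}
Segal-Halevi and Hassidim (2017) studied a buyer and a seller who trade up to $M$ units of a good at an exogenously fixed price. They proved that a truthful mechanism can guarantee only $1/M$ of the best individually-rational gain-from-trade, and only $1/H_M\approx 1/\ln M$ when the valuations are submodular.

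We ask what remains of these impossibilities when a lie is allowed to multiply an agent's expected gain by a factor of at most $\gamma$. In both settings we find the optimal guarantee exactly, for every $M$ and every $\gamma\geq 1$. The first impossibility is robust: the optimal guarantee is $\Theta(M^{\log_2\gamma-1})$ for $1\le\gamma\le 2$, so a guarantee independent of $M$ exists if and only if $\gamma\geq 2$. The second is fragile: for every $\gamma>1$ it is possible to guarantee $1-1/\gamma$ regardless of $M$, and this is optimal as $M\to\infty$. With two kinds of goods and $M$ units of each, the guarantee again tends to zero for every $\gamma<2$, even when the valuations are additive.
\end{abstract}

\section{Introduction}
A seller owns $M$ units of a good, a buyer may want some of them, and the price per unit has been set by a regulator. The only decision left is how many units to trade. A quantity is \emph{feasible} if neither agent loses from it. We would like a mechanism whose \emph{gain-from-trade} (GFT) is close to that of the best feasible quantity. The fraction of this optimum that a mechanism guarantees is its \emph{competitive ratio}.

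When $M=1$, fixing the price removes the impossibility of \citet{ms83}. For larger $M$, \citet{sh17} found two new impossibilities:
\begin{itemize}
\item With general valuations, the best ratio of a truthful mechanism is $1/M$.
\item With submodular valuations it is $1/H_M$, where $H_M=\sum_{j=1}^M 1/j$.
\end{itemize}
Both ratios are attained by proposing a random quantity, so in the worst case nothing is gained by listening to the agents.

Each of the two proofs passes through a chain of about $M$ misreports, and uses exact truthfulness at every link. If a lie may earn an extra $10\%$, then each link loses $10\%$, and neither proof gives a bound that tends to zero. At the other extreme, suppose that a coin toss selects one agent, who gets his favorite feasible quantity. The competitive ratio is then $1/2$, and a lie can at most double an agent's gain. Call a mechanism \emph{$\gamma$-truthful} if no lie multiplies the liar's expected gain by more than $\gamma$. Our question concerns the range between these extremes:
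\begin{quote}
\emph{How profitable must lying be, before a mechanism for trade at fixed prices can guarantee a fraction of the optimal GFT that does not depend on $M$?}
\end{quote}
The answer is a factor of $2$ for general valuations, and any factor above $1$ for submodular ones. In both cases we determine the entire trade-off.
\begin{enumerate}
\item With general valuations, the best ratio of a $\gamma$-truthful mechanism is exactly $1/g(M)$, where $g$ is given by the recursion \eqref{eq:g}. For $1\le \gamma\le 2$ this is $\Theta(M^{\log_2\gamma-1})$. For $\gamma\geq 2$ it is $(1-1/\gamma)/(1-\gamma^{-M})$.
\item With submodular valuations, the best ratio is exactly $1/h(M)$, where $h$ is given by the recursion \eqref{eq:f}. It decreases to $1-1/\gamma$ as $M\to\infty$.
\item With several kinds of goods, the threshold is $2$ even for additive valuations. Let $1<\gamma<2$. With $M$ different goods, any bundle of which may be traded, the best ratio is $(\gamma/2)^{M-1}$ up to a factor of $2$. With two goods and $M$ units of each, it is polynomially small in $M$. These upper bounds hold even if the mechanism may use extra payments, as long as it has no deficit.
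\end{enumerate}
For $\gamma=1$ we have $g(M)=M$ and $h(M)=H_M$, so the two theorems of \citet{sh17} are special cases. For $\gamma=1.1$, the general ratio is still of order about $M^{-0.86}$, while the submodular ratio never falls below $1/11$.

The difference comes from the shape of the manipulations. With general valuations, the chain of misreports can be replaced by a binary tree, in which the buyer's lies lead to one child and the seller's lies to the other. Each level doubles the required probability of trade and loses a factor of only $\gamma$. With submodular valuations the feasible sets are nested, so there is no room to branch.

Our measure of manipulability is the \emph{incentive ratio} of \citet{cdz11}. Trade-offs between this ratio and other goals were studied by \citet{btwy23} for divisible resources and by \citet{alv26} for budget division; the value $2$ is prominent in both. \citet{sch04} showed that an impossibility for two-agent exchange economies is not robust to small additive gains from lying. Exactly truthful, budget-balanced bilateral trade was characterized by \citet{hr87} for one item, and, for deterministic mechanisms, by \citet{ggkls19} for several units and by \citet{hh21} for several goods. We know of no earlier results for $\gamma>1$ in the fixed-price model. Our upper bounds reuse two devices of \citet{sh17}: rescaling an agent so that he accounts for almost all the GFT, and excluding options by very negative utilities.

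Section \ref{sec:model} sets up an abstract model with $M$ options. Sections \ref{sec:general} and \ref{sec:submodular} solve it for general and for submodular utilities. Section \ref{sec:bilateral} returns to trade, with one good and with several.

\section{Model}
\label{sec:model}
We use the cooperation model of \citet{sh17}. A buyer and a seller face options $1,\dots,M$. Their private utilities are $b,s\in\mathbb{R}^M$, and the pair $(b,s)$ is a \emph{profile}. Option $0$, with $b_0=s_0=0$, stands for no trade. Option $i$ is \emph{feasible} if $b_i\geq 0$ and $s_i\geq 0$, and
\[
\OPT(b,s) := \max\{b_i+s_i \mid i \text{ is feasible}\}.
\]

\begin{example}
\label{exm:multiunit}
Option $i$ is to trade $i$ units of a good at price $p$ per unit. If owning $i$ units is worth $\beta_i$ to the buyer and $\sigma_i$ to the seller, then $b_i=\beta_i-pi$ and $s_i=pi+\sigma_{M-i}-\sigma_M$.
\end{example}

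\begin{example}
\label{exm:unitdemand}
There are $M$ different goods, and at most one is traded. Good $i$ has price $p_i$ and is worth $\beta_i$ to the buyer, and parting with it costs the seller $\sigma_i$. Then $b_i=\beta_i-p_i$ and $s_i=p_i-\sigma_i$.
\end{example}

True and reported utilities belong to a publicly known domain. A \emph{mechanism} maps each reported profile to a vector $r(b,s)\in\mathbb{R}_+^M$ of probabilities whose sum is at most $1$. The remaining probability goes to option $0$. The mechanism has \emph{competitive ratio} (at least) $\alpha$ if, for all profiles in the domain,
\[
G(b,s) := (b+s)\cdot r(b,s) ~\geq~ \alpha\cdot \OPT(b,s).
\]

\begin{definition}
Let $\gamma\geq 1$. A mechanism is \emph{$\gamma$-truthful} if, for all $b,b',s,s'$ in the domain,
\begin{align*}
b\cdot r(b',s) \le \gamma\, b\cdot r(b,s)
&&\text{and}&&
s\cdot r(b,s') \le \gamma\, s\cdot r(b,s).
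\end{align*}
\end{definition}
The case $\gamma=1$ is dominant-strategy incentive-compatibility. As usual with incentive ratios, performance is measured at the truthful reports. The mechanisms we construct choose only options that are feasible for the reports, so they are individually rational ex post. The upper bounds do not assume this.

Throughout, $\gamma$ is fixed. We write $e_i$ for the $i$-th unit vector, $x(A):=\sum_{i\in A}x_i$, and $x\vee y$ for the coordinate-wise maximum. The constants hidden in $O(\delta)$ depend only on $M$ and $\gamma$.

\section{General utilities}
\label{sec:general}
In this section the domain is all of $\mathbb{R}^M$. Define $g(0):=0$, $g(1):=1$, and for $m\geq 2$:
\begin{align}
\label{eq:g}
g(m) := \max_{1\le k<m}\left[\max\Big\{1,\frac{g(k)}{\gamma}\Big\}+\frac{g(m-k)}{\gamma}\right].
\end{align}
Our mechanism limits the profit from lying by capping the weight of every set of options. Let
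\[
K := \{x\in\mathbb{R}_+^M \mid x(A)\le g(|A|) \text{ for all } A\subseteq\{1,\dots,M\}\}.
\]
The caps leave enough room to merge the wishes of the two agents.

\begin{lemma}
\label{lem:merge}
If $x,y\in K$, then $(x\vee y)/\gamma\in K$, and $e_i\vee (y/\gamma)\in K$ for every $i$.
\end{lemma}
\begin{proof}
By \eqref{eq:g}, for all $k,l\geq 0$ we have $(g(k)+g(l))/\gamma\le g(k+l)$ and $1+g(l)/\gamma\le g(l+1)$. Fix a set $A$, and let $A'$ be the part of $A$ on which $x\geq y$. Then
\[
(x\vee y)(A)=x(A')+y(A\setminus A')\le g(|A'|)+g(|A\setminus A'|)\le \gamma\, g(|A|).
\]
For the second claim, note that $y_i\le g(1)=1$. So the sum of $e_i\vee(y/\gamma)$ over $A$ is at most $1+g(|A|-1)/\gamma$ if $i\in A$, and at most $g(|A|)/\gamma$ otherwise. Both are at most $g(|A|)$.
\end{proof}

\begin{example}
\label{exm:cr}
The \emph{Capped-Random (CR) mechanism} works as follows. Let $F$ be the set of nonzero feasible options. If $F$ is empty, there is no trade. Otherwise, let $o\in F$ attain $\OPT$. Among the vectors of $K$ supported on $F$, let $x$ maximize $b\cdot x$ and let $y$ maximize $s\cdot y$. Output $r:=z/g(M)$, where
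\[
z:=\begin{cases}
e_o\vee (y/\gamma) & \text{if } b_o\geq b\cdot x/\gamma,\\
e_o\vee (x/\gamma) & \text{otherwise, if } s_o\geq s\cdot y/\gamma,\\
(x\vee y)/\gamma & \text{otherwise.}
\end{cases}
\]
By Lemma \ref{lem:merge}, $z\in K$, so the probabilities sum to at most $1$. Since $b$ and $s$ are non-negative on $F$, in each of the three cases
\begin{align*}
b\cdot z\geq \max\{b_o,\ b\cdot x/\gamma\}
&&\text{and}&&
s\cdot z\geq \max\{s_o,\ s\cdot y/\gamma\}.
\end{align*}
In particular $(b+s)\cdot z\geq \OPT$, so the competitive ratio is at least $1/g(M)$.

Suppose that a lie of the buyer leads to $z'/g(M)$. Then $z'\in K$, and $z'$ is supported on options with $s_i\geq 0$. Setting to zero the coordinates with $b_i<0$ does not decrease $b\cdot z'$, and gives a vector of $K$ supported on $F$. Hence $b\cdot z'\le b\cdot x\le \gamma\, b\cdot z$ (if $F$ is empty, take $x=z=0$). The same argument applies to the seller, so CR is $\gamma$-truthful.
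\end{example}

CR is optimal for every $M$ and every $\gamma$.

\begin{theorem}
\label{thm:general}
With $M$ options and general utilities, the best competitive ratio of a $\gamma$-truthful mechanism is exactly $1/g(M)$.
\end{theorem}

For the upper bound we build a binary tree whose nodes are sets of options. The root is $\{1,\dots,M\}$ and has depth $0$. A node $A$ of size $m\geq 2$ is partitioned into a \emph{buyer's child} $B$ of size $k$ and a \emph{seller's child} $S$ of size $m-k$, where $k$ attains the maximum in \eqref{eq:g}. The leaves are singletons, and all depths are less than $M$.

Fix $\delta\in(0,1)$ and let $L_d:=\delta^{-2Md}$. We attach a profile $(b^A,s^A)$ to each node $A$. Its entries \emph{inside} $A$ are defined from the leaves up. For $A$ of depth $d$ and $i\in A$,
\[
(b^A_i,s^A_i):=\begin{cases}
(\delta^{2d},\ \delta^{2d+1}) & \text{if $A$ is a leaf},\\
(\delta^{2d},\ s^B_i) & \text{if } i\in B,\\
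(b^S_i,\ \delta^{2d+1}) & \text{if } i\in S.
\end{cases}
\]
Thus $0<b^A_i\le\delta^{2d}$ and $0<s^A_i\le\delta^{2d+1}$ for $i\in A$. The entries \emph{outside} the nodes are defined from the root down. For the children of a node $A$ of depth $d$,
\begin{align*}
(b^B_i,s^B_i):=(-L_{d+1},\ s^A_i) \text{ for } i\notin B,
&&
(b^S_i,s^S_i):=(b^A_i,\ -L_{d+1}) \text{ for } i\notin S.
\end{align*}
Note that $s^B=s^A$ and $b^S=b^A$. So, starting from the profile of $A$, the buyer alone can move to the profile of $B$, and the seller alone can move to the profile of $S$.

\begin{lemma}
\label{lem:tree}
Let $r$ be $\gamma$-truthful with competitive ratio $\alpha>0$, and let $r^A:=r(b^A,s^A)$. Then every node $A$ satisfies
\[
r^A(A)\geq \alpha\, g(|A|)-O(\delta).
\]
\end{lemma}
\begin{proof}
Let $A$ have depth $d$. All entries of its profile lie in $[-L_d,1]$, and every nonzero option outside $A$ has total utility at most $1-L_d\le 0$. Let $\pi_A$ be the probability of these options under $r^A$. From $0\le G\le 2(1-\pi_A)+(1-L_d)\pi_A$ we get $\pi_A\le 2/L_d$. Since $\pi_A=0$ at the root, we have $\pi_A\le 2\delta^{2M}$ at every node.

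We proceed by induction on $|A|$. If $A$ is a leaf, its option is feasible and is the only one with positive total utility, so $r^A(A)\geq\alpha$.

Let $A$ have children $B$ and $S$, and let the true profile be $(b^A,s^A)$. The buyer's utilities from the truth and from the lie $b^B$ satisfy
\begin{align*}
b^A\cdot r^A &\le \delta^{2d}\, r^A(B)+\delta^{2d+2}+2\delta^{2M},\\
b^A\cdot r^B &\geq \delta^{2d}\, r^B(B)-L_d\pi_B \geq \delta^{2d}\, r^B(B)-2\delta^{2M}.
\end{align*}
So $\gamma$-truthfulness gives
\begin{align}
\label{eq:buyer}
r^A(B)\geq r^B(B)/\gamma-O(\delta).
\end{align}
The seller gets at most $\delta^{2d+1}r^A(S)+\delta^{2d+3}+2\delta^{2M}$ from the truth, and at least $\delta^{2d+1}r^S(S)-2\delta^{2M}$ from the lie $s^S$. So
\begin{align}
\label{eq:seller}
r^A(S)\geq r^S(S)/\gamma-O(\delta).
\end{align}
Finally, $\OPT\geq\delta^{2d}$ while $G\le \delta^{2d}r^A(B)+2\delta^{2d+1}$, so
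\begin{align}
\label{eq:gain}
r^A(B)\geq\alpha-O(\delta).
\end{align}
Add \eqref{eq:seller} to the stronger of \eqref{eq:buyer} and \eqref{eq:gain}, and apply the induction hypothesis:
\[
r^A(A)\geq \alpha\left[\max\Big\{1,\frac{g(|B|)}{\gamma}\Big\}+\frac{g(|S|)}{\gamma}\right]-O(\delta)=\alpha\, g(|A|)-O(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
At the root, Lemma \ref{lem:tree} gives $1\geq\alpha\, g(M)-O(\delta)$. Letting $\delta\to 0$ gives $\alpha\le 1/g(M)$. Example \ref{exm:cr} attains this bound.
\end{proof}

It remains to see how $g$ grows.

\begin{proposition}
\label{prop:g}
(a) If $\gamma=1$ then $g(M)=M$.

(b) If $1\le\gamma\le 2$ and $\theta:=1-\log_2\gamma$, then $\frac{\gamma}{2}M^\theta\le g(M)\le\gamma M^\theta$.

(c) If $\gamma\geq 2$ then $g(M)=\sum_{j=0}^{M-1}\gamma^{-j}$.
\end{proposition}
\begin{proof}
Part (a) is immediate from \eqref{eq:g}.

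(b) We have $0\le\theta\le 1$ and $2^\theta=2/\gamma$. The upper bound holds at $1$, and by induction
\[
g(m)\le\max_k\,[k^\theta+(m-k)^\theta]\le 2(m/2)^\theta=\gamma m^\theta.
\]
Using the same $k$ for $m$ and for $m+1$ shows, by induction, that $g$ is non-decreasing. Also $g(2m)\geq 2^\theta g(m)$. Rounding $M$ down to a power of $2$ gives $g(M)\geq (M/2)^\theta=\frac{\gamma}{2}M^\theta$.

(c) By induction $g(k)<2\le\gamma$ for all $k<m$, so \eqref{eq:g} becomes $g(m)=1+g(m-1)/\gamma$.
\end{proof}

\section{Submodular utilities}
\label{sec:submodular}
We now restrict both agents to decreasing marginal utilities.

\begin{definition}
A vector $v\in\mathbb{R}^M$, extended by $v_0=0$, is \emph{submodular} if $2v_a\geq v_{a-1}+v_{a+1}$ for all $0<a<M$.
\end{definition}
In this domain the set of feasible options always has the form $\{0,\dots,n\}$. Define $f(1):=0$, and for $n\geq 2$:
\begin{align}
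\label{eq:f}
f(n):=\max_{1\le m<n}\ \max\left\{\frac{f(m)}{\gamma}+\Big(1-\frac mn\Big),\ \ \Big(1-\frac1m\Big)+\frac1\gamma\Big(1-\frac mn\Big)\right\}.
\end{align}
Let $h(M):=1+f(M)/\gamma$. The function $f$ is non-decreasing, and taking $m=1$ shows that $f(n)\geq 1-1/n$.

\begin{theorem}
\label{thm:submodular}
With $M$ options and submodular utilities, the best competitive ratio of a $\gamma$-truthful mechanism is exactly $1/h(M)$.
\end{theorem}

The mechanism resembles CR, but it replaces $x\vee y$ by a cheaper merge that suffices for submodular agents. For $x\in\mathbb{R}_+^M$, $1\le n\le M$ and $a\in\{0,\dots,n\}$, define
\begin{align*}
\tau^n_x(a):=\sum_{i=1}^n x_i\Big(\min\{i,a\}-\frac{ai}{n}\Big),
&&
\mu^n_x:=\sum_{i=1}^n x_i\,\frac in.
\end{align*}
The function $\tau=\tau^n_x$ vanishes at $0$ and at $n$. It satisfies $2\tau(a)-\tau(a-1)-\tau(a+1)=x_a$ for $0<a<n$, and $\mu^n_x=\tau(n-1)+x_n$. Hence the non-negative vectors supported on $\{1,\dots,n\}$ correspond exactly to the pairs $(\tau,\mu)$ in which $\tau$ is concave, $\tau(0)=\tau(n)=0$ and $\mu\geq\tau(n-1)$.

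We use three identities. The first is immediate. The other two follow from the fact that a function on an integer interval is determined by its second differences and its two end values.
\begin{align}
\label{eq:mass}
\textstyle\sum_{i\le n}x_i&=\tau^n_x(1)+\mu^n_x,\\
\label{eq:restrict}
\tau^k_x(a)&=\tau^n_x(a)-\tfrac ak\,\tau^n_x(k) \qquad\text{for } a\le k\le n,\\
\label{eq:decomp}
\textstyle\sum_{i\le n}v_ix_i&=\textstyle\sum_{0<a<n}(2v_a-v_{a-1}-v_{a+1})\,\tau^n_x(a)+v_n\,\mu^n_x.
\end{align}
Write $x\succeq_n y$ if $\tau^n_x\geq\tau^n_y$ pointwise and $\mu^n_x\geq\mu^n_y$. This relation is transitive, and it ignores the coordinates above $n$. By \eqref{eq:decomp}, it implies $\sum_{i\le n}v_ix_i\geq\sum_{i\le n}v_iy_i$ for every submodular $v$ with $v_n\geq 0$.

The next lemma uses the envelope construction familiar from lattices of stochastic orders \citep{ms06}. Part (c) is the property needed for incentives: merging at level $n$ creates no new temptation for an agent who accepts only $k\le n$ units.

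\begin{lemma}
\label{lem:join}
For every $n$ and every finite non-empty $X\subseteq\mathbb{R}_+^M$ there is a vector $z=\bigvee_n X$ in $\mathbb{R}_+^M$, supported on $\{1,\dots,n\}$, such that:

(a) $z\succeq_n x$ for all $x\in X$;

(b) $\tau^n_z(1)=\max_{x\in X}\tau^n_x(1)$ and $\mu^n_z=\max_{x\in X}\mu^n_x$;

(c) if $k\le n$ and $w\in\mathbb{R}_+^M$ satisfies $w\succeq_k x$ for all $x\in X$, then $w\succeq_k z$.
\end{lemma}
\begin{proof}
Let $\tau$ be the least concave majorant of $\max_{x\in X}\tau^n_x$ on $\{0,\dots,n\}$, and let $\mu:=\max_{x\in X}\mu^n_x$. By concavity, each $\tau^n_x$ lies below the two linear functions
\begin{align*}
a\mapsto a\cdot\max_{x\in X}\tau^n_x(1),
&&
a\mapsto (n-a)\cdot\max_{x\in X}\tau^n_x(n-1).
\end{align*}
So $\tau$ lies below them too. Hence $\tau(0)=\tau(n)=0$, $\tau(1)=\max_x\tau^n_x(1)$, and $\tau(n-1)=\max_x\tau^n_x(n-1)\le\mu$. The pair $(\tau,\mu)$ therefore defines a vector $z$ that satisfies (a) and (b).

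For (c), consider $a<n$ with $z_a>0$. Then $\tau(a)=\tau^n_x(a)$ for some $x\in X$, since otherwise $\tau(a)$ could be lowered slightly without harming concavity. As $\tau\geq\tau^n_x$ everywhere, \eqref{eq:restrict} shows that this $x$ satisfies
\begin{align}
\label{eq:touch}
\tau^j_z(a)\le\tau^j_x(a)\qquad\text{for all } j \text{ with } a\le j\le n.
\end{align}
Taking $j=k$, we get $\tau^k_z(a)\le\tau^k_w(a)$ at every $a<k$ with $z_a>0$. The same inequality holds at $0$ and at $k$. Between consecutive such points $\tau^k_z$ is linear and $\tau^k_w$ is concave, so $\tau^k_z\le\tau^k_w$ everywhere.

It remains to show that $\mu^k_z\le\mu^k_w$. If $k=n$, this follows from (b). If $k<n$, let $a\le k$ be the largest index with $z_a>0$; if there is none then $\mu^k_z=0$. For $j=a+1$, inequality \eqref{eq:touch} reads $\sum_{i\le a}iz_i\le\sum_{i\le a}ix_i$. Hence $\mu^k_z\le\mu^k_x\le\mu^k_w$.
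\end{proof}

\begin{example}
\label{exm:er}
For $n=1,\dots,M$ in turn, define
\begin{align*}
x^n&:=\textstyle\bigvee_n\big(\{e_1,\dots,e_n\}\cup\{y^{m,o}\mid 1\le o\le m<n\}\big),\\
y^{n,o}&:=\textstyle\bigvee_n\{x^n/\gamma,\ e_o\}\qquad\text{for } 1\le o\le n.
\end{align*}
The \emph{Envelope-Random (ER) mechanism} finds the largest feasible option $n$. If $n=0$, there is no trade. Otherwise it picks an option $o\in\{1,\dots,n\}$ that attains $\OPT$, and outputs $r:=y^{n,o}/h(M)$.
\end{example}

\begin{lemma}
\label{lem:er}
On submodular utilities, ER is a well-defined $\gamma$-truthful mechanism with competitive ratio at least $1/h(M)$.
\end{lemma}
\begin{proof}
\emph{The probabilities sum to at most 1.} We claim that $\mu^n_{x^n}=1$ and $\tau^n_{x^n}(1)\le f(n)$ for all $n$. Suppose the claim holds for $m$, and let $y=y^{m,o}$. By Lemma \ref{lem:join}(b),
\begin{align*}
\tau^m_y(1)\le\max\Big\{\frac{f(m)}{\gamma},\ 1-\frac om\Big\},
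&&
\mu^m_y=\max\Big\{\frac1\gamma,\ \frac om\Big\}\le 1.
\end{align*}
Going over the four combinations, we get for every $\lambda\in[0,1]$:
\begin{align}
\label{eq:lambda}
\tau^m_y(1)+\lambda\mu^m_y\le\max\Big\{\frac{f(m)}{\gamma}+\lambda,\ \ 1-\frac1m+\frac\lambda\gamma,\ \ 1-\frac{1-\lambda}{m}\Big\}.
\end{align}
For $n>m$ we have $\mu^n_y=\frac mn\mu^m_y\le 1$ and $\tau^n_y(1)=\tau^m_y(1)+(1-\frac mn)\mu^m_y$. By \eqref{eq:lambda} and \eqref{eq:f}, the latter is at most $f(n)$. The unit vectors have $\tau^n_{e_i}(1)=1-i/n\le f(n)$ and $\mu^n_{e_i}=i/n$. So the claim follows by induction from Lemma \ref{lem:join}(b).

Now take $\lambda=1$ in \eqref{eq:lambda}. By \eqref{eq:mass}, the left side is the sum of the coordinates of $y$. The right side is at most $1+f(m)/\gamma\le h(M)$, since $1-\frac1m+\frac1\gamma\le 1+\frac1\gamma(1-\frac1m)$.

\emph{Competitive ratio.} The vector $b+s$ is submodular and non-negative at $n$, and $y^{n,o}\succeq_n e_o$. Hence $(b+s)\cdot y^{n,o}\geq b_o+s_o=\OPT$.

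\emph{Incentives.} Fix $k\geq 1$. We first show, by induction on $n$, that
\begin{align}
\label{eq:menu}
x^k\succeq_k y^{n,o}\qquad\text{for all } n \text{ and } o\le n.
\end{align}
Note that $x^k\succeq_k e_i$ for all $i$: for $i\le k$ by definition, and for $i>k$ trivially. If $n<k$, then \eqref{eq:menu} holds by the definition of $x^k$. If $n\geq k$, the induction hypothesis and Lemma \ref{lem:join}(c) give $x^k\succeq_k x^n\succeq_k x^n/\gamma$. A second application of Lemma \ref{lem:join}(c) gives \eqref{eq:menu}.

Let $k$ be the largest feasible option of the true profile $(b,s)$. Truth-telling gives the buyer a non-negative utility, so a lie that leads to no trade is not profitable. Suppose a lie leads to $y^{n,o}$. Then $s_i\geq 0$ for all $i\le n$, so $b_i<0$ for $k<i\le n$. If $k=0$, the lie yields at most $0$. Otherwise the truth leads to some $y^{k,o'}$, and
\[
b\cdot y^{n,o}~\le~\sum_{i\le k}b_i\,y^{n,o}_i~\le~ b\cdot x^k~\le~\gamma\, b\cdot y^{k,o'},
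\]
by \eqref{eq:menu} and because $y^{k,o'}\succeq_k x^k/\gamma$. The same argument applies to the seller.
\end{proof}

For the upper bound, the seller's true utility is always $s_i=i$. Fix $\delta\in(0,1/M)$, and in this section let $L_n:=\delta^{-3(M+1-n)}$. For $n\in\{1,\dots,M\}$ and $\lambda\in\{\delta,1/\delta\}$, define the submodular vector
\[
b^{n,\lambda}_i:=\begin{cases}
\lambda\,(1-i/n) & 1\le i\le n,\\
-L_n\,(i-n) & i>n.
\end{cases}
\]
Given a mechanism $r$, let $\tau_{n,\lambda}$ and $\mu_{n,\lambda}$ be the values of $\tau^n_x(1)$ and $\mu^n_x$ at $x=r(b^{n,\lambda},s)$. At this profile, the options $1,\dots,n$ contribute $\lambda\tau_{n,\lambda}$ to the buyer's utility and $n\mu_{n,\lambda}$ to the seller's.

\begin{lemma}
\label{lem:chain}
Let $r$ be $\gamma$-truthful with competitive ratio $\alpha>0$ on submodular utilities. Then for every $n$, up to additive errors of $O(\delta)$:
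\begin{align*}
\text{(i)}\quad \mu_{n,\delta}&\geq\alpha, &
\text{(ii)}\quad \tau_{n,1/\delta}&\geq\alpha(1-1/n),\\
\text{(iii)}\quad \mu_{n,1/\delta}&\geq\alpha/\gamma, &
\text{(iv)}\quad \tau_{n,\delta}&\geq\alpha f(n)/\gamma.
\end{align*}
\end{lemma}
\begin{proof}
Since $L_n\geq M/\delta^2$, the options above $n$ have non-positive total utility at $(b^{n,\lambda},s)$, and also at $(b^{n,\lambda},s/\delta^2)$. Let $\pi_{n,\lambda}$ be their probability at $(b^{n,\lambda},s)$. From $0\le G\le 1/\delta+M-L_n\pi_{n,\lambda}$ we get $\pi_{n,\lambda}\le 2/(\delta L_n)\le 2\delta^2$.

(i) At $(b^{n,\delta},s)$ we have $\OPT\geq n$ and $G\le\delta+n\mu_{n,\delta}$.

(ii) At $(b^{n,1/\delta},s)$ we have $\OPT\geq(1-1/n)/\delta$ and $G\le\tau_{n,1/\delta}/\delta+M$.

(iii) At $(b^{n,1/\delta},s)$ the seller can report $s/\delta^2$. Let $x$ be the resulting lottery. The reported profile has $\OPT\geq n/\delta^2$ and $G\le 1/\delta+n\mu^n_x/\delta^2$, so $\mu^n_x\geq\alpha-\delta$. The lie therefore gives the seller at least $n(\alpha-\delta)$. The truth gives him at most $n\mu_{n,1/\delta}+2M\delta^2$, and (iii) follows from $\gamma$-truthfulness.

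(iv) We use induction on $n$; the case $n=1$ is trivial. A buyer with utility $b^{n,\delta}$ gets at most $\delta\tau_{n,\delta}$ from the truth. Suppose he reports $b^{m,\lambda}$ with $m<n$. The options above $m$ cost him at most $ML_n\pi_{m,\lambda}\le 2M\delta^2$. Since $1-\frac in=(1-\frac im)+(1-\frac mn)\frac im$, the options $1,\dots,m$ give him $\delta\,[\tau_{m,\lambda}+(1-\frac mn)\mu_{m,\lambda}]$. Hence
\[
\gamma\,\tau_{n,\delta}\geq\tau_{m,\lambda}+\Big(1-\frac mn\Big)\mu_{m,\lambda}-O(\delta).
\]
For $\lambda=\delta$, bound the right side using (i) and the induction hypothesis. For $\lambda=1/\delta$, use (ii) and (iii). Up to $O(\delta)$, we obtain $\alpha$ times each of the two expressions in \eqref{eq:f}. Maximizing over $m$ gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:submodular}]
By \eqref{eq:mass} and Lemma \ref{lem:chain},
\[
1\geq\tau_{M,\delta}+\mu_{M,\delta}\geq\alpha\, h(M)-O(\delta).
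\]
Letting $\delta\to0$ gives $\alpha\le 1/h(M)$. By Lemma \ref{lem:er}, ER attains this bound.
\end{proof}

\begin{proposition}
\label{prop:h}
If $\gamma=1$ then $h(M)=H_M$. If $\gamma>1$ then $1/h(M)\geq 1-1/\gamma$ for all $M$, and $1/h(M)\to 1-1/\gamma$ as $M\to\infty$.
\end{proposition}
\begin{proof}
Let $\gamma=1$. Since $f(m)\geq 1-1/m$, only the first expression in \eqref{eq:f} matters. We have $H_m+(n-m)/n\le H_n$, with equality at $m=n-1$. So $f(n)=H_n-1$ by induction.

Let $\gamma>1$ and $c:=\gamma/(\gamma-1)$, so that $c=1+c/\gamma\geq 1+1/\gamma$. By induction $f(n)\le c$. Hence $f$ increases to a limit $f_\infty\le c$. Letting $n\to\infty$ and then $m\to\infty$ in \eqref{eq:f} gives $f_\infty\geq f_\infty/\gamma+1$, so $f_\infty=c$. Thus $h(M)$ increases to $1+c/\gamma=c$.
\end{proof}

\section{Bilateral Trade}
\label{sec:bilateral}
We now translate the results to markets with positive fixed prices. Each of our upper bounds is a limit of arguments that use finitely many profiles. These arguments remain valid when all the profiles are multiplied by a common small constant. So the bounds hold also when valuations are required to be non-negative and increasing.

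\begin{corollary}
\label{cor:trade}
For trade in $M$ units of one good (Example \ref{exm:multiunit}), the best competitive ratio of a $\gamma$-truthful mechanism is:
\begin{itemize}
\item $1/g(M)$ with general valuations; this is bounded away from zero as $M\to\infty$ if and only if $\gamma\geq2$;
\item $1/h(M)$ with submodular valuations; this is bounded away from zero if and only if $\gamma>1$.
\end{itemize}
For trade in one out of $M$ goods (Example \ref{exm:unitdemand}), the best ratio is $1/g(M)$.
\end{corollary}
\begin{proof}
In both examples, every profile with sufficiently small entries arises from non-negative increasing valuations. In Example \ref{exm:multiunit}, $b$ and $s$ are submodular if and only if $\beta$ and $\sigma$ are. Now use Theorems \ref{thm:general} and \ref{thm:submodular} and Propositions \ref{prop:g} and \ref{prop:h}.
\end{proof}

One might hope that submodularity also helps when there are several kinds of goods, or that money can lower the threshold of $2$. The next theorem rules out both. A \emph{mechanism with payments} may charge or pay the agents on top of the fixed prices, provided that the expected total charge is non-negative at every profile. In the definition of $\gamma$-truthfulness, the utilities are then taken net of these charges. The definitions of $G$ and $\OPT$ do not change, so money kept by the mechanism is not counted as a loss.

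\begin{theorem}
\label{thm:goods}
Let $1<\gamma<2$. The following bounds on the best competitive ratio of a $\gamma$-truthful mechanism hold both with and without payments.

(a) Suppose there are $M$ different goods, any bundle may be traded, and the class of valuations contains the additive ones. Then the best ratio is between $\frac12(\gamma/2)^{M-1}$ and $(\gamma/2)^{M-1}$.

(b) Suppose there are two goods with $M$ units of each, and the valuations are additive. Then the best ratio is $O(M^{-\kappa})$ for some $\kappa=\kappa(\gamma)>0$.

(c) With $M$ options and general utilities, the best ratio is between $1/g(M)$ and $2/g(M)$.
\end{theorem}

The proof embeds a single-item market in the problem. In that market, trade at profiles with a small gain forces more trade at profiles with a larger gain. \citet{bns26} use an argument of this kind for exactly truthful mechanisms that burn money. We run it along a Cantor set of prices, which lets it tolerate any $\gamma<2$.

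\begin{lemma}
\label{lem:cantor}
Let $\gamma>1$, and let $R\geq 2$ and $k\geq0$ be integers. Let $w$ and $q$ be vectors indexed by the options, with $w_i\le 1$ for all $i$. Suppose that:
\begin{itemize}
\item for all integers $0\le c<t\le R^k$, the profile $(tw-q,\ q-cw)$ is in the domain;
\item for every $J\subseteq\{0,\dots,k-1\}$, some option $i$ has $w_i=1$ and $q_i=\sum_{j\in J}(R-1)R^j$.
\end{itemize}
Then the competitive ratio $\alpha$ of every $\gamma$-truthful mechanism with payments is at most $\big(\frac{\gamma R}{2(R-1)}\big)^k$.
\end{lemma}
\begin{proof}
Identify the profile $(tw-q,\ q-cw)$ with the interval $[c,t]$, and let $Q[c,t]:=w\cdot r$ at this profile. Then $G=(t-c)\,Q[c,t]$. Let $U$ and $V$ be the truthful net utilities of the buyer and the seller. There is no deficit, so $U+V\le G$. The truth is itself a possible report, so $U\le\gamma U$ and $V\le\gamma V$. Since $\gamma>1$, it follows that $U,V\geq0$ at every profile.

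Start from $[0,R^k]$, and give each interval $[c,t]$ of length $R^{j+1}$, $j\geq 0$, the two children $I=[c,c+R^j]$ and $I'=[t-R^j,t]$. At $[c,t]$, the buyer can lie so that the profile becomes $I$. His true utility vector exceeds the reported one by $(1-\frac1R)(t-c)\,w$. The reported type has a non-negative net utility at $I$, so the lie yields at least $(1-\frac1R)(t-c)\,Q(I)$. In the same way, the seller can obtain at least $(1-\frac1R)(t-c)\,Q(I')$. These two amounts are at most $\gamma U$ and $\gamma V$. Adding them gives
\[
Q[c,t]\geq\frac{R-1}{\gamma R}\,\big(Q(I)+Q(I')\big).
\]
After $k$ steps we reach $2^k$ intervals $[c,c+1]$, where $c=\sum_{j\in J}(R-1)R^j$ for some $J$. At each of them some option has $(b_i,s_i)=(1,0)$, so $Q[c,c+1]=G\geq\alpha$. Therefore $1\geq Q[0,R^k]\geq\big(\frac{2(R-1)}{\gamma R}\big)^k\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:goods}]
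(a) Run CR on the $2^M-1$ non-empty bundles. By Proposition \ref{prop:g}(b), its ratio is at least $(\gamma/2)^M/\gamma=\frac12(\gamma/2)^{M-1}$. For the upper bound, let $k=M-1$ and number the goods $0,\dots,k$. For a bundle $X$, let $w_X=1$ if $k\in X$ and $w_X=0$ otherwise, and let $q_X=\sum_{j\in X\setminus\{k\}}(R-1)R^j$. Both are additive. Apply Lemma \ref{lem:cantor} and let $R\to\infty$.

(b) Fix $R$ with $\gamma R<2(R-1)$, and let $k=\lfloor\log_R M\rfloor$. For the bundle with $i_1$ units of the first good and $i_2$ units of the second, let $q=i_1$ and $w=i_2/M$. The bundles with $i_2=M$ supply the options required by Lemma \ref{lem:cantor}.

(c) CR attains $1/g(M)$. For the upper bound, let $k=\lfloor\log_2M\rfloor$, let $w_i=1$ for all $i$, and let $q$ take all the $2^k$ required values. Letting $R\to\infty$ gives $\alpha\le(\gamma/2)^k\le(2/M)^\theta=2/(\gamma M^\theta)$, where $\theta=1-\log_2\gamma$. By Proposition \ref{prop:g}(b), this is at most $2/g(M)$.
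\end{proof}

\begin{remark}
\citet{sh17} remark that additive agents can simply trade each good separately. This is optimal if every single good must benefit both sides, but it does not approximate $\OPT$. If the utilities from two goods are $(2,-1)$ for the buyer and $(-1,2)$ for the seller, then neither good is traded separately, while the bundle is feasible and has gain $2$. Part (a) relies on bundles of this kind.
\end{remark}

\section{Conclusion}
Under exact truthfulness, the bounds $1/M$ and $1/H_M$ look like two versions of one phenomenon. Allowing bounded gains from lying separates them. The first remains a polynomial loss until lies may double an agent's gain. The second becomes a constant loss as soon as lies may earn any fixed percentage.

Two questions remain open.

1. Theorem \ref{thm:goods}(a) leaves a factor of $2$. What are the exact ratios for additive, gross-substitute and submodular valuations when $\gamma>1$?

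2. With general utilities and $1<\gamma<2$, payments improve the ratio by a factor of at most $2$. What is the exact trade-off with payments? With submodular utilities, can payments raise the limit $1-1/\gamma$ when $\gamma$ is close to $1$?

\begin{thebibliography}{}

\bibitem[Aziz et~al.(2026)]{alv26}
Aziz, H., Lederer, P., and Vollen, J. (2026).
Approximate strategyproofness in approval-based budget division.
arXiv:2605.11736.

\bibitem[Babaioff et~al.(2026)]{bns26}
Babaioff, M., Nisan, N., and Shaulker, A. (2026).
The power and limits of money burning in bilateral trade.
arXiv:2611.05505.

\bibitem[Bei et~al.(2023)]{btwy23}
Bei, X., Tao, B., Wu, J., and Yang, M. (2023).
The incentive guarantees behind Nash welfare in divisible resources allocation.
In \emph{WINE}. arXiv:2308.08903.

\bibitem[Chen et~al.(2011)]{cdz11}
Chen, N., Deng, X., and Zhang, J. (2011).
How profitable are strategic behaviors in a market?
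In \emph{ESA}.

\bibitem[Gerstgrasser et~al.(2019)]{ggkls19}
Gerstgrasser, M., Goldberg, P.~W., de~Keijzer, B., Lazos, P., and Skopalik, A. (2019).
Multi-unit bilateral trade.
In \emph{AAAI}. arXiv:1811.05130.

\bibitem[Hagen and Hernando-Veciana(2021)]{hh21}
Hagen, M. and Hernando-Veciana, \'A. (2021).
Multidimensional bargaining and posted prices.
\emph{Journal of Economic Theory}, 196.

\bibitem[Hagerty and Rogerson(1987)]{hr87}
Hagerty, K.~M. and Rogerson, W.~P. (1987).
Robust trading mechanisms.
\emph{Journal of Economic Theory}, 42(1):94--107.

\bibitem[M\"uller and Scarsini(2006)]{ms06}
M\"uller, A. and Scarsini, M. (2006).
Stochastic order relations and lattices of probability measures.
\emph{SIAM Journal on Optimization}, 16(4):1024--1043.

\bibitem[Myerson and Satterthwaite(1983)]{ms83}
Myerson, R.~B. and Satterthwaite, M.~A. (1983).
Efficient mechanisms for bilateral trading.
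\emph{Journal of Economic Theory}, 29(2):265--281.

\bibitem[Schummer(2004)]{sch04}
Schummer, J. (2004).
Almost-dominant strategy implementation: exchange economies.
\emph{Games and Economic Behavior}, 48(1):154--170.

\bibitem[Segal-Halevi and Hassidim(2017)]{sh17}
Segal-Halevi, E. and Hassidim, A. (2017).
Truthful bilateral trade is impossible even with fixed prices.
arXiv:1711.08057.

\end{thebibliography}

\end{document}
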